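# The Rank Test for Multidimensional Harmonic Retrieval via Coupled CPD: Generic Range and Exactness in Two Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen and De Lathauwer certify the uniqueness of $N$-dimensional harmonic retrieval by testing whether a matrix $\mathbf G$, built from compound matrices, has full column rank. We ask how much this test loses. On an $I_1\times\cdots\times I_N$ grid with $P$ samples and all $I_n\geqslant2$, it generically succeeds for at most $P-\delta$ harmonics. We prove that $\kappa-1<\delta\leqslant\min(2\kappa-2,\,2^N-1)$, where $\kappa=\prod_n(2-1/I_n)$. We determine $\delta$ for all two-dimensional grids, and show that $\delta=2^N-1$ whenever $\sum_n1/I_n\leqslant2^{1-N}$. For $N=2$ we also give a deterministic answer. If the harmonics are linearly independent and their span contains finitely many harmonics, then the nullity of $\mathbf G$ is the number of spurious ones, counted with multiplicity and including those at infinity. Hence, for $N=2$ and a snapshot matrix of full column rank, the test succeeds exactly when the coupled decomposition is unique and the Jacobian of the model is injective.**

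***Index Terms*—multidimensional harmonic retrieval, coupled canonical polyadic decomposition, compound matrix, identifiability, chopped ideal.**

## I. Introduction

Multidimensional Harmonic Retrieval (MHR) asks for the generators of $R$ exponentials sampled on an $I_1\times\cdots\times I_N$ grid. It arises in radar, channel sounding and NMR spectroscopy. Let $P=\prod_nI_n$. Given at least $R$ snapshots, the shift-invariance of a single mode generically identifies $P-P/\max_nI_n$ harmonics [3], [4].

Sørensen and De Lathauwer [1] use all modes at once through a coupled Canonical Polyadic Decomposition (CPD). With at least $R$ snapshots, they obtain generic uniqueness for $R\leqslant P-N-1$. They also give two deterministic conditions in terms of one matrix $\mathbf G$. The first characterizes uniqueness of the coupled CPD, but is nonlinear. The second, which we call the *rank test*, requires $\mathbf G$ to have full column rank. It underlies the algebraic algorithm of [2], which extends [5].

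No generic bound for the rank test is proved in [1]. In the numerical tables there, the test reaches $P-N-1$ on every two-dimensional grid and misses it on several grids of dimension three and four. This raises the question of what is lost in passing from the nonlinear condition to the rank test.

In this paper we give a generic and a deterministic answer. Generically, the test stops at $R=P-2^N+1$ on all sufficiently large grids. On an arbitrary grid we determine the distance from $P$ to within a factor two. In two dimensions we show that the null space of $\mathbf G$ counts the spurious harmonics in the signal subspace, when these are finite in number. As a result, the two conditions of [1] are equivalent for $N=2$ wherever the Jacobian of the model is injective.

Several earlier results are related. The theorem of Johnston, Lovitz and Vijayaraghavan [6, Theorem 2] applies to the rank test and guarantees roughly $P/2$ harmonics. The translation of such problems into polynomial ideals appears in [7], and in the work of Gesmundo, Kayser and Telen on chopped ideals [8]. The latter treats generic points of projective space. Our counting bound is the analogue of theirs, and our use of a complete intersection follows their liaison argument. The constant $2^N$ also occurs in the sum of squares theorem of Fröberg, Ottaviani and Shapiro [9], where no zeros are prescribed. Our induction is in the spirit of the Horace method [10]. On the deterministic side, [11, Theorem 1.2] yields our nullity formula in a range governed by linear syzygies. For $I_1,I_2\geqslant3$ that range is linear in $I_1+I_2$ [12], whereas we place no bound on $R$.

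Section II recalls the model and the tools we need. Section III connects $\mathbf G$ with polynomial multiplication. Section IV contains the results and their proofs, Section V discusses them, and Section VI concludes.

*Notation:* The Khatri-Rao product is $\odot$, and $C_2(\cdot)$ is the matrix of $2\times2$ minors. The number of nonzero entries of $\mathbf d$ is $\|\mathbf d\|_0$, and $e_n$ is the $n$th unit vector. We write $z^u=\prod_nz_n^{u_n}$. For spaces of polynomials, $UV$ is the span of all products. *Generic* means outside a proper algebraic subset. We assume $I_n\geqslant2$ throughout and set

$$P=\prod_{n=1}^NI_n,\qquad Q=\prod_{n=1}^N(2I_n-1),\qquad \kappa=\frac QP .$$

## II. Algebraic Foundations

### A. MHR and coupled CPD

Let $\mathbb B=\prod_n\{0,\dots,I_n-1\}$. The harmonic with generator $z\in\mathbb C^N$ is $\mathbf a(z)=(z^u)_{u\in\mathbb B}$. For $Z=\{z_1,\dots,z_R\}$ the data are

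$$\mathbf X=\mathbf A\mathbf C^T,\qquad \mathbf A=[\mathbf a(z_1),\dots,\mathbf a(z_R)],\quad \mathbf C\in\mathbb C^{M\times R}. \tag{1}$$

Let $\mathbf A^{(2,n)}$ have columns $[1,z_{r,n}]^T$, and let $\mathbf B^{(n)}$ consist of the rows of $\mathbf A$ with $u_n\leqslant I_n-2$. Shift-invariance turns (1) into the coupled CPD of the $N$ tensors $(\mathbf A^{(2,n)}\odot\mathbf B^{(n)})\mathbf C^T$. Put

$$\mathbf G=\begin{bmatrix}C_2(\mathbf A^{(2,1)})\odot C_2(\mathbf B^{(1)})\\ \vdots\\ C_2(\mathbf A^{(2,N)})\odot C_2(\mathbf B^{(N)})\end{bmatrix},\qquad \mathbf d^{(2)}=(d_rd_s)_{r<s}.$$

If $\mathbf C$ has full column rank, the coupled CPD is unique if and only if [1, Theorem II.4]

$$\mathbf G\mathbf d^{(2)}=\mathbf 0\ \Rightarrow\ \|\mathbf d\|_0\leqslant1, \tag{2}$$

and the MHR problem then has a unique solution. The rank test is the stronger condition

$$\mathbf G\text{ has full column rank.} \tag{3}$$

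We call $Z$ *regular* if (3) holds, which is vacuous for $R\leqslant1$. Subsets of regular sets are regular. Since (3) means that some minor is nonzero, one regular set of size $R$ shows that generic sets of size $R$ are regular. We write the largest such size as $P-\delta$, with $\delta=\delta(I_1,\dots,I_N)$.

### B. Tools for the two-dimensional case

The following facts are used only in Section IV-B. Let $\mathcal L=\mathcal O(a,b)$ on $\mathbb P^1\times\mathbb P^1$, with $a,b\geqslant1$. Its sections are the polynomials of bidegree at most $(a,b)$. Let $W$ be a space of sections with finitely many common zeros, and let $\mathfrak a$ be the ideal sheaf it generates.

*1) Generic pairs:* Two generic elements $f_1,f_2\in W$ have finitely many common zeros. Those that are not zeros of $W$ are simple, by Bertini's theorem. At each zero of $W$, the ideals $(f_1,f_2)$ and $\mathfrak a$ have the same integral closure [13, Ch. 8].

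*2) Residues* [14, Ch. 5]: Suppose all common zeros of $f_1,f_2$ lie in $\mathbb C^2$. Then $\mathcal A=\mathbb C[x_1,x_2]/(f_1,f_2)$ has dimension $2ab$. It carries a linear functional $\operatorname{Res}$ for which the pairing $\operatorname{Res}(gh)$ is nondegenerate. Moreover, $\operatorname{Res}$ vanishes on polynomials of bidegree at most $(2a-2,2b-2)$.

*3) Multiplier ideals* [15, Secs. 9.4, 9.6]: The multiplier ideal $\mathcal J(\mathfrak a)$ is trivial away from the zeros of $\mathfrak a$. Locally, $\mathcal J(\mathfrak b^m)$ depends only on $m$ and the integral closure of $\mathfrak b$. On a smooth surface, Skoda's theorem gives $\mathcal J(\mathfrak b^2)=\mathfrak b\,\mathcal J(\mathfrak b)$. Since $\mathfrak a\otimes\mathcal L$ is globally generated and the anticanonical bundle $\mathcal O(2,2)$ is ample, Nadel's vanishing theorem gives $H^1(\mathcal L\otimes\mathcal J(\mathfrak a))=0$.

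## III. Connections between the Rank Test and Polynomial Multiplication

Let $V=\operatorname{span}\{x^u:u\in\mathbb B\}$ and $V_2=VV$, of dimensions $P$ and $Q$. Let $W(Z)=\ker\mathbf A^T$ be the space of polynomials in $V$ that vanish on $Z$. We call $Z$ *independent* if $\mathbf A$ has full column rank. Codimensions are taken in $V_2$ unless stated otherwise.

### A. The nullity of $\mathbf G$

**Lemma III.1.** *A regular set is independent. For every independent set $Z$,*

$$\dim\ker\mathbf G=\operatorname{codim}\big(W(Z)V\big)-R. \tag{4}$$

*Proof.* For a symmetric $R\times R$ matrix $\boldsymbol\Lambda$, put $\mathbf H=\mathbf A\boldsymbol\Lambda\mathbf A^T$. For $u,v\in\mathbb B$ with $u_n,v_n\leqslant I_n-2$,

$$H_{u,v+e_n}-H_{u+e_n,v}=\sum_{r<s}\Lambda_{rs}(z_{s,n}-z_{r,n})(z_r^uz_s^v-z_s^uz_r^v).$$

The coefficients on the right are the rows of $\mathbf G$. Any two pairs in $\mathbb B\times\mathbb B$ with the same sum are joined by such unit exchanges. Hence $(\Lambda_{rs})_{r<s}\in\ker\mathbf G$ if and only if $H_{u,v}=\lambda(x^{u+v})$ for a linear functional $\lambda$ on $V_2$.

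If $\mathbf A\mathbf d=\mathbf 0$ with $\mathbf d\neq\mathbf 0$, then $\|\mathbf d\|_0\geqslant2$, and $\boldsymbol\Lambda=\mathbf d\mathbf d^T$ gives a nonzero vector in $\ker\mathbf G$. This proves the first claim.

If $Z$ is independent, then $\boldsymbol\Lambda\mapsto\mathbf H$ is a bijection onto the symmetric matrices that annihilate $W(Z)$. The admissible $\boldsymbol\Lambda$ therefore correspond to the functionals that vanish on $W(Z)V$. The $R$ diagonal entries of $\boldsymbol\Lambda$ are unconstrained, which gives (4). ∎

### B. Spurious harmonics

Homogenizing each mode extends $\mathbf a(z)$, up to scale, to $z\in(\mathbb P^1)^N$. The new points are *harmonics at infinity*. Let $\Sigma\subseteq(\mathbb P^1)^N$ be the scheme defined by $W(Z)$. Its points are the $z$ with $\mathbf a(z)\in\operatorname{range}\mathbf A$.

If $\Sigma$ is finite, the *multiplicity* of a point is the dimension of its local ring modulo the ideal generated by $W(Z)$. Let $\nu$ be the sum of the multiplicities. We call $\nu-R$ the *number of spurious harmonics*.

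**Lemma III.2.** *Condition (2) holds if and only if $Z$ is independent and $\Sigma$ has no points outside $Z$.*

*Proof.* By the Cauchy–Binet formula, block $n$ of $\mathbf G\mathbf d^{(2)}$ lists the minors of $\mathbf A^{(2,n)}\operatorname{diag}(\mathbf d)\mathbf B^{(n)T}$. These vanish exactly when all mode-$n$ fibers of $\mathbf A\mathbf d$ are multiples of one Vandermonde vector, possibly at infinity. So $\mathbf G\mathbf d^{(2)}=\mathbf 0$ if and only if $\mathbf A\mathbf d$ is a multiple of a harmonic, possibly zero. The claim follows. ∎

## IV. New Results on the Rank Test

### A. Generic conditions

**Theorem IV.1.** *Define $k_0=1$ and $k_n=\lceil(2-1/I_n)k_{n-1}\rceil$, with the modes in any order. Then*

$$\delta\leqslant k_N-1\qquad\text{and}\qquad(\delta+1)P-\binom{\delta+1}2\geqslant Q. \tag{5}$$

We prove the upper bound by adding one mode at a time. The step relies on the following lemma. It says that if $P-c$ generic points are regular, then spaces of total dimension $c+1$ that share only the zeros $Y$ generate everything that vanishes on $Y$.

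**Lemma IV.2.** *Suppose that $c\geqslant1$ and that $P-c$ generic points are regular. Let $0\leqslant y\leqslant P-c$. Let $s_1,\dots,s_I$ be nonnegative integers with sum $c+1$ and $s_1,s_2\geqslant1$. For generic sets $Y,Z_1,\dots,Z_I$ with $|Y|=y$ and $|Z_j|=P-y-s_j$, each $Y\cup Z_j$ is independent and*

$$\operatorname{codim}\sum_{j=1}^IW(Y\cup Z_j)V\leqslant y .$$

*Proof.* The conclusion is a Zariski open condition, so one example suffices.

Take a generic set $E$ of $P$ points. It is independent, because the harmonics span $\mathbb C^P$. Let $\ell_q\in V$, $q\in E$, be its Lagrange polynomials.

We first show that $\nabla\ell_p(z)\neq\mathbf 0$ for distinct $p,z\in E$. Let $f,g$ be a basis of $W(E\setminus\{p,z\})$. Then $\ell_p$ is proportional to $g(z)f-f(z)g$, whose gradient at $z$ is $g(z)^2\nabla(f/g)(z)$. This is nonzero for generic $z$, since $f/g$ is not constant.

Split $E=Z\cup T$ with $|T|=c$, so that $Z$ is regular, and choose $Y\subseteq Z$ of size $y$. Cover $T$ by sets $T_j$ of size $s_j$ that are pairwise disjoint, except that $T_1\cap T_2=\{p\}$. Put $Z_j=E\setminus(Y\cup T_j)$. Then $W(Y\cup Z_j)$ has basis $\{\ell_q:q\in T_j\}$.

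Now perturb $Z_1$ only. Move each $z\in Z\setminus Y$ to $z+\epsilon v_z$, where $\nabla\ell_p(z)^Tv_z\neq0$. Let $\ell_q^\epsilon$ be the Lagrange polynomials of the perturbed set $E$. For small $\epsilon\neq0$, the space $\sum_jW(Y\cup Z_j)$ contains

$$\ell_q^\epsilon\ \ (q\in T_1\setminus\{p\}),\qquad \ell_q\ \ (q\in T_2\cup\dots\cup T_I),\qquad (\ell_p^\epsilon-\ell_p)/\epsilon .$$

As $\epsilon\to0$, these tend to the basis $\{\ell_q:q\in T\}$ of $W(Z)$ and one further polynomial $h$. We have $h=0$ on $Y$. Differentiating $\ell_p^\epsilon(z+\epsilon v_z)=0$ gives $h(z)=-\nabla\ell_p(z)^Tv_z\neq0$ on $Z\setminus Y$.

The space $W(Z)V$ vanishes on $Z$ and has codimension $|Z|$, by Lemma III.1. Since $Z$ is independent, the restriction of $hV$ to $Z$ has dimension $|Z|-y$. Thus $W(Z)V+hV$ has codimension $y$. By lower semicontinuity of rank, the perturbed sets give the required example. ∎

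**Proposition IV.3.** *Suppose that $1\leqslant c\leqslant P/2$ and that $P-c$ generic points are regular for the grid $I_1\times\cdots\times I_N$. Let $I\geqslant2$ and*

$$c'=2c+1-\lfloor(c+1)/I\rfloor .$$

*Then $1\leqslant c'\leqslant Ic$, and $IP-c'$ generic points are regular for the grid $I_1\times\cdots\times I_N\times I$.*

*Proof.* Put $s=\lfloor(c+1)/I\rfloor$ and $y=c-s$, so that $0\leqslant y\leqslant c\leqslant P-c$ and $c'=y+c+1$. If $I=2$, then $s\geqslant1$ and $c'\leqslant2c$. If $I\geqslant3$, then $c'\leqslant2c+1\leqslant Ic$.

Choose $s_1\geqslant\dots\geqslant s_I$ in $\{s,s+1\}$ with sum $c+1$. Then $s_1,s_2\geqslant1$. Take generic $Y,Z_1,\dots,Z_I$ as in Lemma IV.2. Each $Z_j$ is regular, because $|Z_j|=P-y-s_j\leqslant P-c$.

Call the new variable $t$, and fix distinct numbers $t_1,\dots,t_I,\tau_1,\dots,\tau_{I-1}$. We show that the set

$$\widetilde Z=\bigcup_{j=1}^I\big(Z_j\times\{t_j\}\big)\ \cup\ \big(Y\times\{\tau_1,\dots,\tau_{I-1}\}\big)$$

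is regular. It has $\sum_j|Z_j|+(I-1)y=IP-c'$ points. Let $\widetilde V$, $\widetilde V_2$ and $\widetilde W=W(\widetilde Z)$ refer to the enlarged grid. Let $b_1(t),\dots,b_I(t)$ be the Lagrange basis for $t_1,\dots,t_I$, and put

$$\pi(t)=\prod_j(t-t_j),\qquad\omega(t)=\prod_i(t-\tau_i).$$

*Independence.* Write $F\in\widetilde V$ as $\sum_jf_j(x)b_j(t)$. Then $F\in\widetilde W$ if and only if $f_j\in W(Z_j)$ for all $j$ and there are scalars $\alpha_q$ with

$$f_j(q)=\alpha_q\,\omega(t_j)\qquad(q\in Y,\ 1\leqslant j\leqslant I).$$

Each $Y\cup Z_j$ is independent. So for every $\alpha\in\mathbb C^Y$, the admissible $f_j$ form an affine space of dimension $s_j$. Hence $\dim\widetilde W=y+c+1=c'$, and $\widetilde Z$ is independent. Since $\omega(t_j)\neq0$, the map $F\mapsto f_j$ sends $\widetilde W$ onto $W(Z_j)$.

*Restriction to the layers.* Evaluation at $t_1,\dots,t_I$ maps $\widetilde V_2$ onto $I$ copies of $V_2$. Its kernel is

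$$\mathcal K=\bigoplus_{m=0}^{I-2}\pi(t)\,t^m\,V_2 .$$

For $F\in\widetilde W$ and $g\in V$, the product $F\cdot gb_j$ maps to $f_jg$ in copy $j$ and to zero in the others. The image of $\widetilde W\widetilde V$ therefore contains $\bigoplus_jW(Z_j)V$. This space has codimension $\sum_j|Z_j|$ in the target.

*The kernel.* If $f\in W(Y\cup Z_j)$, then $fb_j\in\widetilde W$. Multiplying by $g\,(t-t_j)t^m\in\widetilde V$, with $g\in V$ and $m\leqslant I-2$, gives a nonzero constant times $fg\,\pi(t)t^m$. By Lemma IV.2, these products span a subspace of codimension at most $(I-1)y$ in $\mathcal K$.

Altogether, $\widetilde W\widetilde V$ has codimension at most $\sum_j|Z_j|+(I-1)y=|\widetilde Z|$ in $\widetilde V_2$. By Lemma III.1, $\widetilde Z$ is regular. ∎

*Proof of Theorem IV.1.* For one mode, take $I_1-1$ distinct points. Then $W(Z)$ is spanned by one polynomial, and $W(Z)V$ has codimension $I_1-1$. So the hypothesis of Proposition IV.3 holds with $c=1=k_1-1$. The proposition preserves the condition $c\leqslant P/2$, and it replaces $c+1$ by $\lceil(2-1/I)(c+1)\rceil$. Induction gives $\delta\leqslant k_N-1$.

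For the second inequality, let $Z$ be regular of size $P-\delta$, and let $f_1,\dots,f_\delta$ be a basis of $W(Z)$. The identities $f_if_j=f_jf_i$ give $\binom\delta2$ independent relations in $W(Z)\otimes V$. Thus

$$Q-(P-\delta)=\dim W(Z)V\leqslant\delta P-\binom\delta2,$$

which is the claim. ∎

**Corollary IV.4.** *For every grid,*

$$\kappa-1<\delta\leqslant\min(2\kappa-2,\ 2^N-1). \tag{6}$$

*If $\sum_n1/I_n\leqslant2^{1-N}$, then $\delta=2^N-1$. If $N=2$, then $\delta=2$ when $\min(I_1,I_2)=2$, and $\delta=3$ otherwise.*

*Proof.* Since $Q>P$, (5) forces $\delta\geqslant1$ and then $\delta+1>\kappa$. Next, $k_n\leqslant2k_{n-1}$ gives $k_N\leqslant2^N$. Rounding adds at most $1-1/I_n$, so

$$k_n+1\leqslant(2-1/I_n)(k_{n-1}+1).$$

Hence $k_N+1\leqslant2\kappa$, which proves (6).

We have $\kappa\geqslant2^N\big(1-\tfrac12\sum_n1/I_n\big)$. Under the stated condition this is at least $2^N-1$, and (6) gives $\delta=2^N-1$.

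For $N=2$ we have $\kappa\geqslant9/4$, so $\delta\in\{2,3\}$. If $I_2=2$, then $k_2=3$ and $\delta=2$, and the case $I_1=2$ is symmetric. Conversely, for $\delta=2$ the second inequality in (5) reads $(I_1-2)(I_2-2)\leqslant0$. ∎

### B. Deterministic conditions in two dimensions

We now drop all genericity assumptions on the generators.

**Theorem IV.5.** *Let $N=2$. If $Z$ is independent and $\Sigma$ is finite, then*

$$\dim\ker\mathbf G=\nu-R .$$

*That is, the nullity of $\mathbf G$ equals the number of spurious harmonics.*

*Proof.* Put $W=W(Z)$, $a=I_1-1$ and $b=I_2-1$, and use the notation of Section II-B. By Lemma III.1 we must show that $\operatorname{codim}WV=\nu$.

*1) Reduction to a complete intersection.* Let $\Gamma\supseteq\Sigma$ be the scheme defined by a generic pair $f_1,f_2\in W$. Möbius transformations of the two variables act compatibly on $V$ and $V_2$, so we may assume $\Gamma\subset\mathbb C^2$. A bar denotes the image in $\mathcal A=\mathbb C[x_1,x_2]/(f_1,f_2)$.

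Twist the Koszul sequence

$$0\to\mathcal L^{-2}\to\mathcal L^{-1}\oplus\mathcal L^{-1}\to\mathcal I_\Gamma\to0$$

by $\mathcal L$ and by $\mathcal L^2$. The groups $H^1(\mathcal L^{-1})$, $H^1(\mathcal O)$, $H^2(\mathcal O)$ and $H^1(\mathcal L)$ vanish. It follows that the kernel of $V\to\mathcal A$ is spanned by $f_1,f_2$, and that $V_2\to\mathcal A$ is surjective with kernel $f_1V+f_2V\subseteq WV$.

The ideal $\overline W\mathcal A$ has codimension $\nu$ in $\mathcal A$. It therefore suffices to show that every functional $\lambda$ on $\mathcal A$ that vanishes on $\overline{WV}$ also vanishes on $\overline W\mathcal A$. Write $\lambda(h)=\operatorname{Res}(\mu h)$ with $\mu\in\mathcal A$.

*2) An invariance property.* Let $U$ and $S$ be the spaces of polynomials of bidegree at most $(a-2,b-2)$ and $(2,2)$. Here $U=0$ if $\min(a,b)=1$. Note that $US\subseteq V$.

The map $U\to\mathcal A$ is injective. Indeed, a nonzero $g$ in its kernel would place the nine-dimensional space $gS$ in the two-dimensional kernel of $V\to\mathcal A$.

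Under the residue pairing, $\overline U$ is orthogonal to $\overline V$. Moreover,

$$\dim\overline U+\dim\overline V=(a-1)(b-1)+(a+1)(b+1)-2=2ab .$$

Hence $\overline V^{\perp}=\overline U$.

For $f\in W$ we have $\mu\bar f\in\overline V^\perp$, so $\mu\bar f=\bar g$ for some $g\in U$. This $g$ vanishes on $Z$, because $f$ does and $Z\subseteq\Gamma$. For $q\in S$, the polynomial $qg$ lies in $V$ and vanishes on $Z$, so it belongs to $W$. We conclude that

$$\bar q\mu\,\overline W\subseteq\overline W\qquad\text{for all }q\in S. \tag{7}$$

*3) Points outside $\Sigma$.* Let $p\in\Gamma\setminus\Sigma$, which is a simple point of $\Gamma$. Suppose that $\mu(p)\neq0$. Evaluations at two distinct points are linearly independent on $S$. So for generic $q\in S$, the value of $\bar q\mu$ at $p$ differs from its values at all other points of $\Gamma$. The idempotent $\varepsilon_p\in\mathcal A$ of $p$ is then a polynomial in $\bar q\mu$, and (7) gives $\varepsilon_p\overline W\subseteq\overline W$.

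Some $f\in W$ has $f(p)\neq0$, and $\varepsilon_p\bar f=f(p)\varepsilon_p$. Thus $\varepsilon_p\in\overline W\subseteq\overline{WV}$, and

$$0=\lambda(\varepsilon_p)=\mu(p)\operatorname{Res}(\varepsilon_p).$$

Nondegeneracy gives $\operatorname{Res}(\varepsilon_p)\neq0$, a contradiction. So $\mu$ is zero in every local factor of $\mathcal A$ outside $\Sigma$.

*4) Points of $\Sigma$.* At a point of $\Sigma$, put $\mathfrak r=(f_1,f_2)$. Since $\mathfrak r$ and $\mathfrak a$ have the same integral closure there, Skoda's theorem gives

$$\mathfrak a\,\mathcal J(\mathfrak a)=\mathcal J(\mathfrak a^2)=\mathcal J(\mathfrak r^2)=\mathfrak r\,\mathcal J(\mathfrak r)\subseteq\mathfrak r. \tag{8}$$

By Nadel vanishing, $V$ maps onto $H^0(\mathcal O/\mathcal J(\mathfrak a))$. Every polynomial $h$ can therefore be written as $v+j$, with $v\in V$ and $j$ a polynomial in $\mathcal J(\mathfrak a)$.

Let $f\in W$. By (8), $\overline{fj}$ is zero in the local factors at $\Sigma$, and by step 3, $\mu$ is zero in the others. Hence $\lambda(\overline{fh})=\lambda(\overline{fv})=0$, as required. ∎

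**Corollary IV.6.** *Let $N=2$. The rank test (3) holds if and only if (2) holds and*

$$[\mathbf A,\ \partial_1\mathbf a(z_r),\ \partial_2\mathbf a(z_r)]\ \text{ has full column rank for every }r. \tag{9}$$

*If $\mathbf C$ has full column rank, (9) is equivalent to injectivity of the Jacobian of $(Z,\mathbf C)\mapsto\mathbf A\mathbf C^T$.*

*Proof.* Condition (3) implies (2), so we may assume (2). By Lemma III.2, $Z$ is independent and the points of $\Sigma$ are those of $Z$. By Theorem IV.5, (3) holds if and only if every $z_r$ has multiplicity one. This means that the gradients at $z_r$ of the elements of $W(Z)$ span $\mathbb C^2$. Since $W(Z)$ is the annihilator of $\operatorname{range}\mathbf A$, this is (9).

For the last statement, let $\mathbf C$ have full column rank. The equation $\dot{\mathbf A}\mathbf C^T+\mathbf A\dot{\mathbf C}^T=\mathbf 0$ can be solved for $\dot{\mathbf C}$ exactly when every column of $\dot{\mathbf A}$ lies in $\operatorname{range}\mathbf A$. The solution is unique exactly when $\mathbf A$ has full column rank. So the Jacobian is injective if and only if (9) holds. ∎

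### C. Spatial smoothing and unit norm generators

When $\mathbf C$ is rank deficient, [1, Theorem IV.4] first applies spatial smoothing with $K_n+L_n=I_n+1$. It then requires (3) on the grid $K_1\times\cdots\times K_N$, together with full column rank of the matrix with columns $\mathbf a_L(z_r)\otimes\mathbf c_r$. Here $\mathbf a_L$ denotes a harmonic on the grid $L_1\times\cdots\times L_N$.

**Corollary IV.7.** *Fix $K_n\geqslant2$ and $L_n\geqslant1$. The smoothed test holds generically if and only if*

$$R\leqslant\min\Big(M\prod_nL_n,\ \prod_nK_n-\delta(K_1,\dots,K_N)\Big).$$

*In this range it also holds for almost all $\mathbf C$ and almost all generators of unit modulus.*

*Proof.* The vectors $\mathbf a_L(z)\otimes\mathbf c$ span a space of dimension $M\prod_nL_n$, so generic ones are independent up to that number. The second bound is the definition of $\delta$. Finally, a nonzero polynomial is nonzero almost everywhere on a product of unit circles and copies of $\mathbb C$. ∎

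## V. Discussion

### A. Comparison with earlier guarantees

Place the longest mode first. The inequality $c'\leqslant Ic$ in Proposition IV.3 then shows that Theorem IV.1 is never weaker than the single-mode bound $P-P/\max_nI_n$. Since $2-1/I\leqslant I^{0.585}$ for all integers $I\geqslant2$, the rank test generically holds on every grid for

$$R\leqslant P-2P^{0.585}+2 .$$

The guarantee of [6] specializes to $R\leqslant(P+1)/2-\kappa$.

The case $I_1=\dots=I_N=2$ is the unconstrained CPD of a $2\times\cdots\times2\times M$ tensor. Here the earlier guarantees are at most $2^{N-1}$, while (6) gives $R\leqslant2^N-2(3/2)^N+2$. The factor $(3/2)^N$ cannot be improved.

Our upper bounds on $R$ concern the rank test only. Methods that work with polynomials of higher degree, as in [7], [8], are not subject to them.

### B. Two dimensions are special

For $R\leqslant P-N-1$, the general position theorem [16, Ch. III] implies that $\Sigma$ generically consists of the points of $Z$, each with multiplicity one. For $N\geqslant3$ we have $2^N-1>N+1$. On grids with $\sum_n1/I_n\leqslant2^{1-N}$, and for

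$$P-2^N+1<R\leqslant P-N-1,$$

the matrix $\mathbf G$ is therefore always rank deficient, although generically no spurious harmonic exists. So Theorem IV.5 and Corollary IV.6 have no analogue valid for all grids in any dimension $N\geqslant3$.

### C. Generic examples

Table I compares Theorem IV.1 with the values computed numerically in [1, Table II]. In all eleven cases the numerical value equals our upper bound. Corollary IV.4 also proves the value $I_1I_2-3$ observed in [1, Table I]. Combined with Corollary IV.7, it gives the single-snapshot values $22$, $27$ and $33$ listed there.

**TABLE I.** Largest $R$ for which (3) holds generically. The two bounds come from (5).

| Grid | Single mode | Lower bound | Upper bound | Numerical [1] | $P-N-1$ |
|---|---|---|---|---|---|
| (2,3,3) | 12 | 14 | 14 | 14 | 14 |
| (3,3,3) | 18 | 21 | 23 | 23 | 23 |
| (3,3,4) | 27 | 30 | 31 | 31 | 32 |
| (3,4,4) | 36 | 42 | 43 | 43 | 44 |
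| (4,4,4) | 48 | 58 | 59 | 59 | 60 |
| (4,4,5) | 64 | 74 | 75 | 75 | 76 |
| (2,2,2,2) | 8 | 9 | 11 | 11 | 11 |
| (2,2,2,3) | 16 | 17 | 18 | 18 | 19 |
| (2,2,3,3) | 24 | 29 | 30 | 30 | 31 |
| (2,3,3,3) | 36 | 46 | 47 | 47 | 49 |
| (3,3,3,3) | 54 | 70 | 73 | 73 | 76 |
| (12,12,12) | 1584 | 1721 | 1721 | – | 1724 |

## VI. Conclusion

We have located the generic limit of the coupled CPD rank test. It is $P-2^N+1$ when $\sum_n1/I_n\leqslant2^{1-N}$, it is known exactly for every two-dimensional grid, and on all grids its distance from $P$ is known to within a factor two. In two dimensions, for a snapshot matrix of full column rank, the test fails only if the coupled CPD is not unique or the Jacobian is singular.

We have not determined $\delta$ for every grid with $N\geqslant3$. Table I suggests that it is always the least integer satisfying the second inequality in (5).
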